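# HIDDEN MONOTONICITY AND A DIMENSION-FREE SARD THEOREM FOR NONSMOOTH MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper lower semicontinuous function on a separable Hilbert space. Suppose its domain lies in a compact convex set $D$ on which Gaussian white noise is continuous, a condition that every compact convex set satisfies in finite dimensions. After a Gaussian tilt, the expected number of proximal stationary points at a given proximal parameter is at most the Wills functional of a multiple of $D$, and this bound is best possible. The same quantity controls approximate stationarity at every scale. As a result, the exact proximal point algorithm reaches $\varepsilon$-stationarity in $O(\log(1/\varepsilon))$ steps in expectation. The constant involves neither $f$ nor the dimension, although it can be exponential in the Gaussian width of $D$. Almost surely, every local minimizer has quadratic growth, and the algorithm, with step sizes bounded above and away from zero, converges linearly to a stationary point. In $\mathbb R^n$ the constant becomes polynomial when a quadratic of fixed rank makes $f$ convex.

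**Keywords:** *variational convexity, monotone mappings, tilt perturbations, Sard's theorem, Wills functional, error bounds, proximal point algorithm, smoothed complexity.*

## 1 Introduction

A lower semicontinuous (lsc) function $f$ on $\mathbb R^n$ is *variationally convex* at $\bar x$ for a subgradient $\bar v$ when a convex minorant reproduces its subgradients and values near $(\bar x,\bar v)$. Rockafellar [15] showed that, for regular $\bar v$, this is equivalent to $f$-local monotonicity of $\partial f$. He deduced that the proximal point algorithm can then be run locally by minimization steps. His paper ends by asking how the algorithm gets close enough for such a theory to apply.

One difficulty is that there may be no region of variational convexity to get close to. Take a $C^{1,1}$ function on an interval with $f''=\pm1$ almost everywhere, each sign occurring with positive measure in every subinterval. No tilt of it is variationally convex at any interior point.

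Some of the monotonicity nevertheless survives for every $f$. At the points a proximal step can produce, $f$ plus a quadratic agrees with its convex hull. We show that this is enough to control the whole course of the algorithm once $f$ is tilted at random. The estimates do not involve the dimension, so we work in a separable Hilbert space $H$, possibly $\mathbb R^n$, with inner product $x\cdot y$ and norm $|x|$.

Let $(b_i)$ be an orthonormal basis, let $(g_i)$ be independent standard normal variables, and put
$$G(x)=\sum\nolimits_i g_i\,(b_i\cdot x).$$
The following is assumed throughout.

**Standing assumption.** *The set $D\subset H$ is compact and convex, and the series $G$ converges uniformly on $D$ almost surely. The function $f:H\to(-\infty,\infty]$ is lsc with $\emptyset\ne\operatorname{dom}f\subset D$. For a fixed $\sigma>0$, the tilted function is*
$$f_v=f-v,\qquad v=\sigma G. \tag{1.1}$$

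In $\mathbb R^n$ the convergence is automatic and $v$ is an ordinary Gaussian vector. In infinite dimensions $v$ is white noise, a continuous affine function on $D$ that is not in general given by an element of $H$. By Dudley's theorem [8], the convergence holds if $D$ can be covered by $\exp(Ct^{-\alpha})$ balls of radius $t$ for all small $t$, with $\alpha<2$.

By [2], this covers balls of $BV(0,1)$ in $L^2(0,1)$, and balls of $H^s((0,1)^d)$ in $L^2$ for $s>d/2$. If $f(x)=\frac12|x-x^\dagger|^2$ plus an lsc penalty with such a domain, then (1.1) is the penalized least-squares criterion for observing $x^\dagger$ in white noise. In that case the data supply the tilt.

**Definition 1** (proximal stationarity). *For $r>0$, the proximal gap is*
$$\Gamma_r(x,v)=f_v(x)-\min_{x'\in D}\Big\{f_v(x')+\frac r2|x'-x|^2\Big\}\ \ge0 .$$
*The $\varepsilon$-stationary set is $S_\varepsilon(v)=\{x\in D\mid\Gamma_r(x,v)\le\varepsilon\}$. For $\varepsilon>0$, let $N_\varepsilon(v)$ be the largest number of points of $S_\varepsilon(v)$ whose $f_v$-values differ pairwise by at least $\varepsilon$.*

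The points of $S_0(v)$ are the fixed points of the proximal mapping with step $1/r$. If $f+\frac r2|\cdot|^2$ is convex, they are all the stationary points of $f_v$. In general they include the global minimizers, and they include any given local minimizer once $r$ is large.

**Definition 2** (Wills functional). *For a nonempty finite set $A\subset H$,*
$$W(A)=\mathbb E\max_{a\in A}\exp\Big(G(a)-\frac12|a|^2\Big).$$
*For a general set, $W$ is the supremum over its finite subsets.*

In $\mathbb R^n$ one has
$$W(A)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(u,A)^2/2}\,du. \tag{1.2}$$
Hence $W$ is translation invariant, increases with $A$, and is multiplicative on orthogonal products. Since $D$ is convex, $W(tD)$ is nondecreasing in $t>0$. The inequality of McMullen [12], in the Gaussian form given by Vitale [23], says that
$$W(tD)\le e^{t\,w(D)},\qquad w(D)=\mathbb E\max_D G<\infty. \tag{1.3}$$

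**Theorem 1** (dimension-free Sard theorem). *Fix $r>0$ and let $W_*=W(2r\sigma^{-1}D)$. Then, for every $\varepsilon>0$:*

(a) $\mathbb E\,\#S_0(v)\le W_*$,

(b) $\mathbb E\,W\big(2\sqrt{r/\varepsilon}\;S_\varepsilon(v)\big)\le e^2\,W_*$,

(c) $\mathbb E\,N_\varepsilon(v)\le30\,W_*$.

*For each $D$, $r$ and $\sigma$, the supremum of the left side of* (a) *over all admissible $f$ equals $W_*$.*

Part (b) says that the $\varepsilon$-stationary set, magnified by $\varepsilon^{-1/2}$, stays of bounded size as $\varepsilon\to0$. Part (c) says that its values fit, on average, into a bounded number of intervals of length $\varepsilon$.

For a ball of radius $R$ in $\mathbb R^n$, one has $W_*\le(1+2rR/\sigma)^n$. For the unit simplex, (1.3) gives $W_*\le\exp(2r\sigma^{-1}\sqrt{2\log n})$. For fixed $r/\sigma$, this grows more slowly than any power of $n$.

**Theorem 2** (almost sure nondegeneracy). *With probability one, the tilt $v$ has the following properties.*

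(a) *For every $r>0$, the set $S_0(v)$ is finite.*

(b) *For every $r>0$ there is a $K$, depending on $f$ and $v$, such that*
$$\operatorname{dist}(x,S_0(v))^2\le K\,\Gamma_r(x,v)\quad\text{for all }x\in D. \tag{1.4}$$

(c) *At every local minimizer $\bar x\in\operatorname{dom}f$ of $f_v$ there is an $\alpha>0$ such that $f_v(x)\ge f_v(\bar x)+\alpha|x-\bar x|^2$ for all $x$ near $\bar x$.*

Part (c) is the growth inequality that characterizes strong variational convexity in [15, Theorem 2], asserted at the reference point only. The opening example shows that it cannot be asserted for all nearby subgradient pairs. Section 3 shows that the algorithm does not need this uniformity.

Generic nondegeneracy under tilts goes back to Spingarn and Rockafellar [21] in nonlinear programming. Drusvyatskiy, Ioffe and Lewis [6] established it for semialgebraic functions. Closest in method are the finite-dimensional results of Drusvyatskiy and Lewis [7] on convex and lower-$C^2$ functions, and those of Rockafellar [17] on generic linear convergence for monotone mappings. In $\mathbb R^n$, qualitative statements like Theorem 2 follow from Minty's parametrization [13], Rademacher's theorem and the area formula, and we claim no novelty for them.

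The contribution here is Theorem 1, the complexity bounds it yields, and the passage to infinite dimensions. There the theorem of Smale [19] requires a continuously differentiable Fredholm mapping, and the Sard inequalities on Wiener space in [22] rest on differentiability hypotheses. Convergence results for the nonconvex proximal point algorithm commonly assume a Łojasiewicz inequality, following Attouch and Bolte [1]. We assume none of these.

Several of the tools are borrowed. Our convex model is the proximal hull of [18, 1.44]. The reading of $W$ as the integral of a maximal likelihood is developed by Mourtada [14]. Second derivatives of convex functions on infinite-dimensional spaces with a measure were studied by Bogachev and Goldys [4]. The Fréchet form needed here is proved in Lemma 4.

## 2 The proofs of Theorems 1 and 2

Dividing $f$, $\sigma$ and $\varepsilon$ by $r$ reduces any statement about a fixed $r$ to the case $r=1$. We work in that case unless we say otherwise.

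Identify $h\in H$ with the function $x\mapsto h\cdot x$ on $D$, and let $E$ be the closure of these functions in the supremum norm $\|\cdot\|$. Then $E$ is a separable Banach space of continuous affine functions, and $G$ is a Gaussian element of it. Write
$$L_t(G,x)=\exp\big(tG(x)-\tfrac12t^2|x|^2\big).$$
We use three standard facts [3]:

- $\|G\|$ has exponential moments of all orders.
- The tails $G^m=\sum_{i>m}g_ib_i$ satisfy $\mathbb E\|G^m\|\to0$.
- For $x\in D$ and bounded Borel $\psi$, the Cameron–Martin formula gives $\mathbb E[\psi(G)L_t(G,x)]=\mathbb E\,\psi(G+tx)$.

The gap $\Gamma_r$ is lsc on $D\times E$, so $S_\varepsilon$ has closed graph. The level sets of the counts and suprema below are projections of Borel sets, and hence are measurable for the completed laws.

Let $\varphi$ be the greatest lsc convex function below $f+\frac12|\cdot|^2$. It is proper, with domain in $D$. For $u\in E$ define
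$$\Psi(u)=\max_{x\in D}\big\{u(x)-\varphi(x)-\tfrac12|x|^2\big\},$$
and let $X(u)$ be the unique maximizer. Comparing $x=X(u)$ with points on the segment from $x$ to $x'$ gives
$$\varphi(x')\ge\varphi(x)+u(x')-u(x)-x\cdot(x'-x)\quad\text{for all }x'\in D. \tag{2.1}$$
Adding two such inequalities gives $|X(u)-X(u')|^2\le2\|u-u'\|$, so $X$ is continuous. For $h\in H$ it also gives
$$|X(u+h)-X(u)|^2\le h\cdot\big(X(u+h)-X(u)\big)\le|h|^2. \tag{2.2}$$

**Lemma 1.** *If $y\in S_\varepsilon(v)$ with $\varepsilon\ge0$, and $x=X(u)$ with $u\in E$, then*
$$(u-v)(y)-|y|^2\le(u-v)(x)-|x|^2+\varepsilon. \tag{2.3}$$
*In particular, $|X(v+2y)-y|^2\le\varepsilon$.*

**Proof.** The condition $y\in S_\varepsilon(v)$ can be written as
$$f(x')+\tfrac12|x'|^2\ge f(y)+\tfrac12|y|^2+v(x')-v(y)+y\cdot(x'-y)-\varepsilon\quad\text{for all }x'\in D.$$
The right side is continuous and affine in $x'$, so it also lies below $\varphi$. Hence
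$$\varphi(x)\ge\varphi(y)+v(x)-v(y)+y\cdot(x-y)-\varepsilon.$$
Adding (2.1) with $x'=y$ gives (2.3). The last assertion is the case $u=v+2y$. $\square$

The point $x$ in (2.3) depends on $u$ alone. It therefore dominates all the $\varepsilon$-stationary points at once, without reference to $v$. The next lemma exploits this.

**Lemma 2.** *Let $G'$ be an independent copy of $G$, let $s>0$, and put $\tau=\sqrt{\sigma^2+s^2}$. For $\varepsilon\ge0$ and bounded Borel $\psi\ge0$ on $E$,*
$$\mathbb E\Big[\psi(v+sG')\max_{y\in S_\varepsilon(v)}L_{2/s}(G',y)\Big]\le e^{2\varepsilon/s^2}\,\mathbb E\Big[\psi(\tau G)\max_{x\in D}L_{2/\tau}(G,x)\Big]. \tag{2.4}$$

**Proof.** The elements
$$U=(\sigma G+sG')/\tau,\qquad U'=(\sigma G'-sG)/\tau$$
are independent copies of $G$. They satisfy $v+sG'=\tau U$ and $G'=(sU+\sigma U')/\tau$. Put $x=X(\tau U)$. Multiplying (2.3) by $2/s^2$ and exponentiating gives, for all $y\in S_\varepsilon(v)$,
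$$L_{2/s}(G',y)\le e^{2\varepsilon/s^2}L_{2/s}(G',x)=e^{2\varepsilon/s^2}\,L_{2/\tau}(U,x)\,L_{2\sigma/(s\tau)}(U',x).$$
The equality uses $s^{-2}=\tau^{-2}+\sigma^2s^{-2}\tau^{-2}$. Since $x$ is a function of $U$, the last factor has conditional expectation $1$ given $U$. Multiply by $\psi(\tau U)$ and take expectations. $\square$

With $\psi=1$, and because $\tau\ge\sigma$, we obtain
$$\mathbb E\,W\big(2s^{-1}S_\varepsilon(v)\big)\le e^{2\varepsilon/s^2}\,W_*. \tag{2.5}$$
The choice $s^2=\varepsilon$ proves Theorem 1(b).

For parts (a) and (c) we need a lower bound on $W$. For distinct points $a_1,\dots,a_m$,
$$W(\{a_1,\dots,a_m\})\ge\sum_i\Big(1-\frac12\sum_{j\ne i}e^{-|a_i-a_j|^2/8}\Big). \tag{2.6}$$
To see this, apply (1.2) in the span of the points. The left side is the sum over $i$ of the probability that a standard Gaussian vector centered at $a_i$ is nearest to $a_i$. The probability that this vector is nearer to $a_j$ is at most $\frac12e^{-|a_i-a_j|^2/8}$.

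By (2.6), $\liminf_{s\to0}W(2s^{-1}S_0(v))\ge\#S_0(v)$. Part (a) now follows from (2.5) with $\varepsilon=0$ and Fatou's lemma.

For (c), take $x_1,\dots,x_m\in S_\varepsilon(v)$ with $f_v(x_{i+1})\ge f_v(x_i)+\varepsilon$. For $j>i$, the $\varepsilon$-stationarity of $x_j$ gives
$$\tfrac12|x_i-x_j|^2\ge f_v(x_j)-f_v(x_i)-\varepsilon\ge(j-i-1)\varepsilon.$$
Apply (2.6) to the points $a_i=2x_i/\sqrt\varepsilon$ with $i$ odd. They satisfy $|a_i-a_j|^2/8\ge|i-j|-1$, so each term of the outer sum is at least $1-\sum_{l\ge1}e^{1-2l}>\frac12$. Therefore
$$N_\varepsilon(v)\le4\,W\big(2\varepsilon^{-1/2}S_\varepsilon(v)\big). \tag{2.7}$$
Since $4e^2<30$, part (c) follows from (b).

It remains to show that (a) is sharp. Since $W_*$ is the supremum of the corresponding quantities for polytopes in $D$, we may assume $H=\mathbb R^n$. Choose increasing finite sets $F_j$ with union dense in $D$. Let $\varphi_j$ be the convex hull of the function equal to $\frac12|x|^2$ on $F_j$ and to $\infty$ elsewhere. Take $f_j=\varphi_j-\frac12|\cdot|^2$, and let $X_j$ be the associated mapping.

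For $f_j$, the condition $x\in S_0(v)$ means $v+x\in\partial\varphi_j(x)$. Through $u=v+2x$, these points correspond one-to-one to the solutions of $u-2X_j(u)=v$.

Since $\varphi_j$ is polyhedral, the graph of $\partial\varphi_j$ is a finite union of products of polyhedra lying in mutually orthogonal affine sets. On each product the correspondence $x+p\mapsto p-x$ is an isometry. Thus $I-2X_j$ is a piecewise isometry, and the area formula gives
$$\mathbb E\,\#S_0(v)=(2\pi\sigma^2)^{-n/2}\int\exp\Big(-\frac{|u-2X_j(u)|^2}{2\sigma^2}\Big)du.$$

We have $\varphi_j\ge\frac12|\cdot|^2$, with equality on $F_j$. So $X_j(u)$ is a maximizing sequence for $u\cdot x-|x|^2$ over $D$, which means that $|u-2X_j(u)|\to\operatorname{dist}(u,2D)$. By Fatou's lemma and (1.2), the expectations have lower limit at least $W(2\sigma^{-1}D)$. This ends the proof of Theorem 1.

For Theorem 2 we will differentiate $X$ at the points $v+2y$ with $y\in S_0(v)$. Since $y$ depends on $v$, we must first show that these points avoid null sets.

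**Lemma 3.** *Let $Z\subset E$ be a Borel set with $\mathbb P(\sigma G\in Z)=0$. Then almost surely no $y\in S_0(v)$ has $v+2y\in Z$.*

**Proof.** Let $\psi\ge0$ be bounded and continuous. For fixed $v$ and $y\in S_0(v)$, with $\mathbb E'$ denoting expectation over $G'$,
$$\mathbb E'\big[\psi(v+sG')L_{2/s}(G',y)\big]=\mathbb E'\,\psi(v+2y+sG')\to\psi(v+2y)\quad\text{as }s\to0.$$
Let $s\to0$ in (2.4) with $\varepsilon=0$. Fatou's lemma on the left and dominated convergence on the right give
$$\mathbb E\max_{y\in S_0(v)}\psi(v+2y)\le\mathbb E\big[\psi(\sigma G)\,e^{2\|G\|/\sigma}\big].$$
By monotone convergence this extends to indicators of open sets. The right side defines a finite Borel measure on $E$ that vanishes on $Z$, and $Z$ lies in open sets of arbitrarily small measure. $\square$

**Lemma 4.** *Almost surely, at $u=\sigma G$ there is a compact linear operator $A$ on $H$ with*
$$X(u+h)=X(u)+Ah+o(|h|)\quad\text{as }h\to0\text{ in }H. \tag{2.8}$$

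**Proof.** In finite dimensions this is Rademacher's theorem. Otherwise, let $P_m$ be the projection onto $H_m=\operatorname{span}\{b_1,\dots,b_m\}$, let $R_m=I-P_m$, and set
$$\theta_m=\limsup_{h\to0}\frac{|R_m(X(u+h)-X(u))|}{|h|}.$$
The sequence $\theta_m$ is nonincreasing. We first show that it tends to $0$ almost surely.

Fix $m$. For $t>0$ put
$$k_t=\sigma\big[(e^{-t}-1)G^m+\sqrt{1-e^{-2t}}\,G'^m\big],\qquad\chi_t=\frac{\mathbb E'\Psi(u+k_t)-\Psi(u)}t.$$
Thus $\chi_t=(T_t\Psi-\Psi)/t$, where $T_t$ is the Ornstein–Uhlenbeck semigroup acting on the variables $g_i$ with $i>m$. These variables are integrable because $\Psi$ is Lipschitz on $E$. The semigroup preserves the Gaussian law, so $\mathbb E\chi_t=0$.

The definition of $\Psi$ gives
$$\Psi(u+k)\ge\Psi(u)+k(X(u))\quad\text{for all }u,k\in E. \tag{2.9}$$
Hence $\chi_t\ge-\sigma\|G^m\|$, and so $\mathbb E|\chi_t|\le2\sigma\,\mathbb E\|G^m\|$.

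We now use Hopf's maximal inequality [11]. It states that, for a Markov operator $T$ preserving a probability measure and an integrable $\chi$,
$$\mathbb P\Big(\sup_j\frac1j\sum_{i=0}^{j-1}T^i\chi>\lambda\Big)\le\frac{\mathbb E|\chi|}\lambda\quad\text{for }\lambda>0.$$
For $T=T_\delta$ and $\chi=\chi_\delta$, the averages telescope to $\chi_{j\delta}$. Let $\delta$ decrease to $0$ through powers of $2$. The supremum $\chi_m^*$ of $\chi_t$ over dyadic $t>0$ then satisfies
$$\mathbb P(\chi_m^*>\lambda)\le2\sigma\lambda^{-1}\mathbb E\|G^m\|.$$
So the nonnegative variables $\kappa_m=\chi_m^*+\sigma\|G^m\|$ tend to $0$ in probability.

Next let $x=X(u)$ and $x'=X(u+h)$. Applying (2.9) at $u+h$ and at $u$, and using (2.2), we get
$$\Psi(u+k)-\Psi(u)\ge\max\{k(x),k(x')\}-|h|^2.$$
Take $k=k_t$ with $t\le\frac12$, so that $1-e^{-2t}\ge t$. Since
$$\mathbb E'\max\{G'^m(x),G'^m(x')\}=|R_m(x'-x)|/\sqrt{2\pi},$$
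it follows that
$$\sigma\sqrt{t/(2\pi)}\;|R_m(x'-x)|\le t\kappa_m+|h|^2.$$
This holds for dyadic $t\le\frac12$, and by continuity for all $t\le\frac12$. For small $h$, choose $t=|h|^2/\kappa$ with any $\kappa>\kappa_m$. We conclude that $\theta_m\le2\sigma^{-1}\sqrt{2\pi\kappa_m}$. A subsequence of $\kappa_m$ tends to $0$ almost surely, so $\theta_m\to0$ almost surely.

By Rademacher's theorem for Hilbert-valued maps and Fubini's theorem, almost surely the restriction of $h\mapsto X(u+h)$ to every $H_m$ is differentiable at $0$. The derivatives are consistent and have norm at most $1$, so they define a bounded operator $A$ on $H$.

For $h\in H$ let $d=X(u+h)-X(u+P_mh)$. By (2.2),
$$|d|^2\le R_mh\cdot d\le|h|\,|R_md|\le\big(2\theta_m+o(1)\big)|h|^2.$$
Applying this along rays in each $H_l$ shows that $AR_m$ has operator norm at most $\sqrt{2\theta_m}$. Hence $A$ is compact. Finally,
$$\limsup_{h\to0}\frac{|X(u+h)-X(u)-Ah|}{|h|}\le2\sqrt{2\theta_m}$$
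for every $m$, which proves (2.8). $\square$

We can now prove Theorem 2. The property in Lemma 4 is Borel in $u$, because $X$ is continuous and $H$ is separable. By Theorem 1(a) and Lemmas 3 and 4, almost surely $S_0(v)$ is finite and (2.8) holds at $u=v+2y$ for every $y\in S_0(v)$. At such a point $X(u)=y$, by Lemma 1.

We claim that $I-2A$ is invertible there. Let $\widehat S_\varepsilon(v)$ be the $\varepsilon$-stationary set of $\widehat f=\varphi-\frac12|\cdot|^2$ for $r=2$. Theorem 1(b), applied to $\widehat f$, and Fatou's lemma give almost surely
$$\liminf_{\varepsilon\to0}W\big(2\sqrt{2/\varepsilon}\;\widehat S_\varepsilon(v)\big)<\infty. \tag{2.10}$$

Suppose $2Ah=h$ for a unit vector $h$. Then $x_t=X(u+2th)=y+th+o(t)$, so $\xi_t=2(y+th-x_t)$ is $o(t)$. Inequality (2.1) at $u+2th$ yields, for all $x'\in D$,
$$\widehat f_v(x')\ge\widehat f_v(x_t)+\xi_t\cdot(x'-x_t)-\tfrac12|x'-x_t|^2\ge\widehat f_v(x_t)-|x'-x_t|^2-\tfrac12|\xi_t|^2.$$
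Fix integers $m$ and $M$. For all small $\varepsilon$, the points $x_t$ with $t=jM\sqrt\varepsilon$, $j=1,\dots,m$, therefore lie in $\widehat S_\varepsilon(v)$ and are at least $M\sqrt\varepsilon/2$ apart. Letting $M\to\infty$ in (2.6) shows that the lower limit in (2.10) is at least $m$. Since $m$ is arbitrary, this is a contradiction. So $I-2A$ is injective, and it is invertible because $A$ is compact.

As $x\to y$ we have
$$x-X(v+2x)=(I-2A)(x-y)+o(|x-y|).$$
By Lemma 1, the squared norm of the left side is at most $\Gamma_1(x,v)$. Undoing the normalization, we have shown the following for each fixed $r$: almost surely, $S_0(v)$ is finite and each of its points $y$ has a neighborhood in $D$ on which
$$|x-y|^2\le K\,\Gamma_r(x,v). \tag{2.11}$$

This holds simultaneously for all positive integers $r$. It then holds for all $r>0$, because $\Gamma_r$ is nonincreasing in $r$. That proves (a). Outside the union of these neighborhoods, taken open, the lsc function $\Gamma_r(\cdot,v)$ is bounded away from $0$ by compactness. Since $D$ is bounded, (b) follows.

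For (c), let $\bar x$ minimize $f_v$ within distance $2\delta$ of $\bar x$. Choose $r$ with $r\delta^2/2\ge f_v(\bar x)-\min f_v$. When $|x-\bar x|\le\delta$, the minimum in Definition 1 is at least $f_v(\bar x)$, so
$$\Gamma_r(x,v)\le f_v(x)-f_v(\bar x).$$
In particular $\bar x\in S_0(v)$, and (2.11) gives the quadratic growth. This ends the proof of Theorem 2.

## 3 Application to the proximal point algorithm

From $x^0\in\operatorname{dom}f$, the algorithm generates
$$x^{k+1}\in\operatorname*{argmin}_{x\in D}\Big\{f_v(x)+\frac1{2c_k}|x-x^k|^2\Big\},\qquad0<c\le c_k\le\bar c. \tag{3.1}$$
We count exact steps of this kind and do not address the cost of carrying one out. The starting point, the step sizes and the choice among minimizers may all depend on $v$.

Write $d_k=f_v(x^k)-f_v(x^{k+1})$ and $r=1/c$. Then (3.1) implies
$$\Gamma_r(x^k,v)\le d_k, \tag{3.2}$$
$$|x^{k+1}-x^k|^2\le2c_kd_k. \tag{3.3}$$
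So $x^k$ is $\varepsilon$-stationary whenever $d_k\le\varepsilon$. If $f_v(x^0)-\min f_v\le\Delta$, the elementary bound on the number of steps with $d_k>\varepsilon$ is $\Delta/\varepsilon$. A random tilt replaces this by a logarithm.

**Theorem 3** (logarithmic complexity and linear convergence). *Let $W_*=W(2D/(c\sigma))$.*

(a) *For $0<\varepsilon<\Delta$ there is a random number $M(v)$ with*
$$\mathbb E\,M(v)\le60\,W_*\,\lceil\log_2(\Delta/\varepsilon)\rceil$$
*such that every sequence* (3.1) *with $f_v(x^0)-\min f_v\le\Delta$ has $d_k>\varepsilon$ for at most $M(v)$ indices $k$.*

(b) *Almost surely, every sequence* (3.1) *converges in norm, at an R-linear rate, to a point $\bar x\in S_0(v)$. The values $f_v(x^k)$ converge Q-linearly to $f_v(\bar x)$.*

**Proof.** Consider the indices with $\eta/2<d_k\le\eta$. By (3.2) the corresponding points $x^k$ lie in $S_\eta(v)$, and their values are more than $\eta/2$ apart. Keeping every second one shows that there are at most $2N_\eta(v)$ of them. Sum over $\eta=2^j\varepsilon$ for $1\le j\le\lceil\log_2(\Delta/\varepsilon)\rceil$ and apply Theorem 1(c). This proves (a).

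For (b), take $v$ as in Theorem 2. The values decrease to a limit $\bar f$, and $d_k\to0$. By (1.4) and (3.2) there are $y^k\in S_0(v)$ with $|x^k-y^k|^2\le Kd_k$. Applying Definition 1 at $x^k$ and at $y^k$ gives
$$|f_v(x^k)-f_v(y^k)|\le K'd_k,\qquad K'=1+rK/2.$$
Since $S_0(v)$ is finite, $f_v(y^k)=\bar f$ for all large $k$. From then on,
$$f_v(x^{k+1})-\bar f\le(1-1/K')\big(f_v(x^k)-\bar f\big).$$
So $d_k$ decays geometrically, and by (3.3) so do the step lengths. The limit of $x^k$ equals $y^k$ for all large $k$. $\square$

Part (a) is a smoothed complexity bound in the sense of Spielman and Teng [20]; see [5] for recent work on that notion in continuous optimization. Without a perturbation, a polynomial-time method with logarithmic dependence on $\varepsilon$ is not expected even for quadratic functions on a box [9].

The factor $W_*$ charges for nonconvexity in every direction. It can be reduced when convexity is elicited, in the manner of [16], by a quadratic acting in only a few directions. Let $H=\mathbb R^n$, let $\Pi$ be an orthogonal projection of rank $p$, and let $\rho\ge0$. Step $k$ produces the regular subgradient $v^{k+1}=v+(x^k-x^{k+1})/c_k$ of $f$ at $x^{k+1}$. Call the step *supported* if
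$$f(x')\ge f(x^{k+1})+v^{k+1}\cdot(x'-x^{k+1})-\frac\rho2|\Pi(x'-x^{k+1})|^2\quad\text{for all }x'\in D. \tag{3.4}$$

Every step is supported when $f+\frac\rho2|\Pi\,\cdot|^2$ is convex. There is also a local case. Suppose $f$ is the restriction, to a small ball $D$ about $\bar x$, of a function that is variationally convex at $\bar x$ for $0$. By [15, Theorem 1(c)], condition (3.4) then holds with $p=0$ for every step that ends in the interior of $D$ and within the corresponding $f$-localization of the subgradient graph.

**Theorem 4** (polynomial complexity under elicited convexity). *Let $D$ be a ball of radius $R$ in $\mathbb R^n$. If only supported steps are counted, Theorem 3*(a) *holds with*
$$\mathbb E\,M(v)\le164\,\Big\lceil\frac{2R\sqrt n}{c\sigma}\Big\rceil\Big(2+\frac{2\rho R}\sigma\Big)^p\,\lceil\log_2(\Delta/\varepsilon)\rceil.$$

**Proof.** Put $\mu=\sigma/(2R\sqrt n)$ and $Q=\rho\Pi+\mu I$. Define $S^Q_\eta$, $N^Q_\eta$ and $X$ as before, with $r=1$ and the inner product $x\cdot Qy$.

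Let $\gamma$ be the centered normal density with covariance $\eta Q$. In the new inner product, (2.3) says that
$$\gamma(u-v-2Qy)\le e^2\,\gamma(u-v-2QX(u))\quad\text{for all }y\in S^Q_\eta(v),\ u\in\mathbb R^n.$$
Maximize over $y$ and integrate in $u$. By (1.2), the left side becomes $W(2\eta^{-1/2}Q^{1/2}S_\eta^Q(v))$. With $q$ the density of $v$, the expectation of the right side is at most
$$e^2\int\max_{x\in D}(q*\gamma)(u-2Qx)\,du\le e^2\int\max_{x\in D}q(u-2Qx)\,du=e^2\,W(2\sigma^{-1}QD).$$
As in (2.7), it follows that $\mathbb E\,N_\eta^Q(v)\le30\,W(2\sigma^{-1}QD)$.

A translate of $2\sigma^{-1}QD$ lies in the orthogonal product of a cube $[-a,a]^p$, where $a=1+2\rho R/\sigma$, and a ball of radius $n^{-1/2}$. By (1.2) the cube has $W\le(1+a)^p$. By (1.3) the ball has $W\le e$.

For a supported step, $\xi=v^{k+1}-v$ satisfies $|\xi|^2\le2d_k/c$ by (3.3). Combining (3.4) with $\xi\cdot z\ge-\frac\mu2|z|^2-\frac1{2\mu}|\xi|^2$ gives
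$$x^{k+1}\in S^Q_{\beta d_k}(v),\qquad\beta=\lceil1/(c\mu)\rceil.$$
Among the supported steps with $\eta/2<d_k\le\eta$, keep every $2\beta$-th one. Their endpoints have values at least $\beta\eta$ apart. So there are at most $2\beta N^Q_{\beta\eta}(v)$ such steps in all. Sum over $\eta$ as before and use $60e<164$. $\square$

For fixed $p$, this bound is polynomial in $n$ and the displayed parameters, with no smoothness or constraint qualification. Smoothed polynomial bounds for low-rank quasi-concave minimization over polytopes, with a different algorithm and perturbation, are due to Kelner and Nikolova [10].

The limit in Theorem 3 need not be a local minimizer, since the algorithm may be started at a saddle point. Random trial steps remove this defect without losing the rate. Let $z^0,z^1,\dots$ be drawn independently, and independently of $v$, from a fixed law whose support is a ball of positive radius about $0$. At iteration $k$, compute also a proximal step from $x^k+z^k$. Accept it in place of the ordinary step if its $f_v$-value is lower by at least $1/(k+1)$.

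**Corollary** (convergence to a local minimizer). *With these trial steps, almost surely the sequence converges R-linearly to a local minimizer of $f_v$ with quadratic growth.*

**Proof.** Inequality (3.2) still holds. The proof that $d_k$ decays geometrically used no other property of the steps, so it applies here. An accepted trial has $d_k\ge1/(k+1)$, so only finitely many trials are accepted. By Theorem 3(b), the sequence converges R-linearly to some $\bar x$, with values decreasing to $f_v(\bar x)$.

Suppose $f_v(x')<f_v(\bar x)$ for some $x'$ with $x'-\bar x$ in the ball. Almost surely every point of the ball is a cluster point of $(z^k)$, so $x^k+z^k\to x'$ along a subsequence. Along it, the trial values have upper limit at most $f_v(x')$. Infinitely many trials would then be accepted, a contradiction. Hence $\bar x$ is a local minimizer, and Theorem 2(c) applies. $\square$

The corollary gives no bound on the waiting time for the last successful trial. The explicit bounds in Theorems 3 and 4 concern stationarity only. Also, although $W_*$ is exact for the expected number of stationary points, we do not know whether it is the best constant for the number of iterations.
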